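# Quantum Phase Recognition via Charge Correlations: A Complete Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for quantum phase recognition presume that a phase has an order parameter which is cheap to measure and can be inferred from a few solvable examples. We determine when this is so, for every compact on-site symmetry group and every dimension $D$. The learner receives copies of a region of size $O(\xi)$ of a state with correlation range $\xi$. We prove that $\mathrm{poly}(\xi)$ copies distinguish two symmetric gapped phases if and only if they differ in one explicit invariant, a connected correlation of $D+1$ symmetry charges. If they differ, single-site measurements and one training state per phase suffice. Otherwise, every quantum algorithm needs superpolynomially many copies. No complexity assumption is used. The invariant vanishes for $D=1$ and $D=3$. For $D=2$ it is the non-Abelian Hall conductance, and it is the expectation value of a three-body observable.

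## 1 Introduction

Recognizing phases of matter is a central proposed application of quantum machine learning. Quantum convolutional networks [2] and the quantum kernel method of Wu, Wu, Wang and Yuan [1] reproduce phase diagrams after training on a single solvable line. Ref. [1] formulates the problem for phases with a linear order parameter (LO-QPR). It leaves open whether training on classically solvable points can be justified rigorously, and what noise does.

However, general guarantees face obstacles. Topological phases need not have any linear order parameter [3]. Recognizing topological order [4], or a phase with a finite on-site symmetry group [5], is exponentially hard in the correlation range. These proofs use shallow pseudorandom unitaries, which do not exist under continuous symmetries [5]. They therefore do not address charge-conserving insulators or rotation-invariant magnets. Two questions remain: (1) which phases can a quantum computer recognize efficiently? (2) When it can, is a linear order parameter fixed by solvable examples enough?

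This paper answers both questions for algorithms that inspect a region comparable to the correlation range. We define an alternating form $I_\rho$ on the Lie algebra of the symmetry group and prove that it is the only phase information such an algorithm can extract efficiently. The proof needs no classification of phases, so it covers chiral, topologically ordered and fracton states alike. In dimensions up to three, whenever any efficient local algorithm succeeds, a three-body linear order parameter also succeeds.

Sec. 2 defines the task. Secs. 3 and 4 give the lower bound and the algorithm. Sec. 5 evaluates the invariant, Sec. 6 draws consequences for learning, and Sec. 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

We begin with the two earlier tasks.

**Task 1 (LO-QPR [1]).** From labelled ground states, learn to predict a phase value given by the expectation of an unknown observable.

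**Task 2 (Phase recognition [5]).** From copies of a state obtained from a representative by an unknown symmetric circuit with light cone $\xi$, identify the phase.

Let $G$ be a compact Lie group, possibly finite or disconnected, with Lie algebra $\mathfrak g$. Each site of $\mathbb Z^D$ carries a finite-dimensional unitary representation $U$. Distances are in the maximum norm. The charge at site $v$ is defined by $U_v(e^X)=e^{-iQ_v(X)}$, so that
$$[Q_v(X),Q_v(Y)]=iQ_v([X,Y]).$$
Write $\mathrm{Cov}(A,B)=\rho(AB)-\rho(A)\rho(B)$.

**Definition 1.** A $G$-invariant state $\rho$, pure or mixed, is *neutral* if
$$|\mathrm{Cov}(A,B)|\le C|\Gamma||\Gamma'|\,\|A\|\|B\|\,e^{-c\,\mathrm{dist}(\Gamma,\Gamma')}\tag{1}$$
for $A,B$ supported on finite sets $\Gamma,\Gamma'$, and
$$\sum_v\mathrm{Cov}(B,Q_v(X))=0\tag{2}$$
for every local $B$ and every $X\in\mathfrak g$.

A *gapped state* is a $G$-invariant ground state of a finite-range Hamiltonian with uniformly bounded $G$-invariant terms, whose GNS Hamiltonian has a one-dimensional kernel and a spectral gap. Topological order is allowed, and translation invariance is not assumed. Every gapped state is neutral (Appendix B).

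**Definition 2.** Let $W$ be a finite-dimensional unitary representation of $G$. A *$W$-dressing of range $\xi$* of $\rho$ is obtained in two steps.

1. Attach $W$ to each site, in a vector that spans a one-dimensional subrepresentation.
2. Apply finitely many layers of disjoint $G$-symmetric unitary gates. The largest gate diameters of the layers must sum to at most $\xi$.

The charge of a site includes that of its ancilla. A dressing of a gapped state is a gapped state in the same phase. Let $\Lambda_R=[-R,R]^D$.

**Task 3 (Local phase recognition).** Neutral states $\rho_1,\dots,\rho_N$ are known. Given copies of the window $\Lambda_R$ of an unknown $W$-dressing of range $\xi$ of some $\rho_j$, output $j$ with probability at least $2/3$.

The task is *efficiently solvable* if, for every $W$, it can be solved with $R=O(\xi)$ and $\mathrm{poly}(\xi)$ copies. Arbitrary joint measurements are allowed. They may depend on $\xi$, $W$ and the $\rho_j$.

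## 3 Quantum hardness for local phase recognition

### 3.1 The charge invariant

Connected correlations, or cumulants, are defined by
$$\kappa(A_1,\dots,A_k)=\partial_{t_1}\cdots\partial_{t_k}\log\rho\big((1+t_1A_1)\cdots(1+t_kA_k)\big)\Big|_{t=0}.$$
Fix $z\in\mathbb Z^D$, by default $z=0$. Let $h_i(v)=1$ if $v^i\ge z^i$, and $h_i(v)=0$ otherwise. Let $\Delta(v_0,\dots,v_D)$ be the determinant whose $j$th column is $(1,h_1(v_j),\dots,h_D(v_j))^T$. Define
$$I_\rho(X_0,\dots,X_D)=\sum_{v_0,\dots,v_D}\Delta(v_0,\dots,v_D)\,\kappa\big(Q_{v_0}(X_0),\dots,Q_{v_D}(X_D)\big).\tag{3}$$
A tuple contributes only if its sites are distinct and straddle each of the $D$ cuts through $z$. The sum converges absolutely and defines a real, alternating, $G$-invariant form on $\mathfrak g$.

**Lemma 1.** *Let $\rho$ be neutral. Then $I_\rho$ does not depend on $z$, and $I_{\tilde\rho}=I_\rho$ for every dressing $\tilde\rho$. If $\tilde\rho$ has range $\xi\ge1$ and $R\ge4D\xi$, restricting (3) to $\Lambda_R$ changes $I_{\tilde\rho}$ by at most $Ce^{-cR}$. The constants depend only on $\rho$ and $W$.*

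### 3.2 Quantum hardness results

The main result says that nothing else about the phase is efficiently visible.

**Theorem 1.** *Let $\rho,\rho'$ be neutral states with $I_\rho=I_{\rho'}$. There is a representation $W$ with the following property. For all $\lambda,p>0$ and all sufficiently large $\xi$, there are random $W$-dressings $\tilde\rho$ of $\rho$ and $\tilde\rho'$ of $\rho'$, both of range $\xi$, such that*
$$\Big\|\,\mathbb E\,(\tilde\rho_{\Lambda_{\lambda\xi}})^{\otimes t}-\mathbb E\,(\tilde\rho'_{\Lambda_{\lambda\xi}})^{\otimes t}\Big\|_1\le\xi^{-p}\qquad\text{for all }t\le\xi^p .$$

The dressing is drawn once and is the same for all $t$ copies.

A symmetric circuit cannot erase charge fluctuations, so the proof makes those of the two states agree. It first scrambles everything except the charges of large blocks. It then adds small singlet states that match the cumulants of these charges to any prescribed order. A cohomological argument shows that $I_\rho-I_{\rho'}$ is the only obstruction to this matching. Finally, large singlets on bonds hide the unmatched orders.

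For the ordinary Hall conductance there is also an exponential bound, valid on far larger windows.

**Theorem 2.** *Let $G$ be Abelian, and let $\bar\rho$ be the complex conjugate of $\rho$ in a product basis that diagonalizes $U$. For large $\xi$, there are random range-$\xi$ dressings of $\rho$ and $\bar\rho$ whose $t$-copy averages on $\Lambda_R$ are within trace distance $e^{-c\xi^D}$, whenever $t,R\le e^{c\xi^D}$. Here $c>0$ depends only on $D$.*

Conjugation reverses the Hall conductance. Thus, with only $U(1)$ symmetry, even its sign is exponentially hard to determine.

## 4 Learning algorithm

> **Algorithm 1.**
> *Input:* the charge correlations of one labelled state $\rho_j$ per phase, and copies of a test state.
> 1. Compute each $I_{\rho_j}$ from (3).
> 2. Using single-site measurements in $\Lambda_R$, estimate the expectations of all products of at most $D+1$ charges on distinct sites.
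> 3. Evaluate (3) on $\Lambda_R$, and output the label of the nearest $I_{\rho_j}$.

**Theorem 3.** *Task 3 is efficiently solvable if and only if $I_{\rho_1},\dots,I_{\rho_N}$ are pairwise distinct. If their pairwise distances are at least $\epsilon$, Algorithm 1 succeeds with probability $1-\delta$ using $R=O(\xi+\log(1/\epsilon))$ and $\mathrm{poly}(\xi,1/\epsilon)\log(2/\delta)$ copies.*

## 5 Gapped phases in dimensions up to three

Let $\rho$ be gapped and $D=2$. Let $J_i(X)$ be the current of the charge $X$ across the $i$th cut, and let $H^{-1}$ be the inverse of the GNS Hamiltonian on excited states. With $\hbar=1$ and a choice of orientation, the Kubo formula for the Hall conductance is
$$\sigma(X,Y)=-i\big\langle J_1(X)H^{-2}J_2(Y)-J_2(Y)H^{-2}J_1(X)\big\rangle .\tag{4}$$

**Theorem 4.** *Let $\rho$ be gapped. Then $I_\rho$ vanishes whenever one argument lies in the centre of $\mathfrak g$. If $D=1$ or $D=3$, then $I_\rho=0$. If $D=2$, then*
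$$I_\rho(X,Y,Z)=\sigma(X,[Y,Z]).$$

For $X\in[\mathfrak g,\mathfrak g]$, invariance gives $\rho(Q_v(X))=0$. Third cumulants of such charges are therefore ordinary expectation values. Theorems 3 and 4 now give the following.

**Corollary.** *For $D\le3$, two gapped phases can be distinguished locally and efficiently if and only if $D=2$ and their Hall conductances differ on $[\mathfrak g,\mathfrak g]$. In that case they are separated by the linear order parameter*
$$\mathcal M=\sum_{u,v,w\in\Lambda_R}\Delta(u,v,w)\,Q_u(X)Q_v(Y)Q_w(Z)$$
*for suitable $X,Y,Z\in[\mathfrak g,\mathfrak g]$.*

For spin rotations, let $\mathbf S_1,\dots,\mathbf S_4$ be the total spins of the four quadrants of the window, in counterclockwise order. Then
$$\mathcal M=\sum_{j\in\mathbb Z_4}\mathbf S_j\cdot(\mathbf S_{j+1}\times\mathbf S_{j+2}),$$
and $\rho(\mathcal M)$ converges exponentially in $R$ to the spin Hall conductance. This response is nonzero in the solvable spin model of Yao and Lee [10] and in the phases described by Liu and Wen [11].

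| Setting | What is locally and efficiently recognizable |
|---|---|
| $D=2$; $G=SU(2)$, $SO(3)$ or $U(2)$ | The spin Hall conductance only |
| Any $D$; $\mathfrak g$ Abelian | Nothing |
| $D=1$ or $3$; any $G$ | Nothing |

## 6 The Power of Learning Algorithms

(1) *Solvable training data suffice.* Algorithm 1 needs few-body correlations of one state per phase. If these are classically computable, they are C-Data in the sense of [1]. The classifier is then correct on all dressings. In two dimensions the same order parameter also works along symmetric gapped paths, because $\sigma$ is constant on them [6].

(2) *More powerful measurements recognize no further phases.* Theorem 1 covers quantum kernels, convolutional networks and all other joint measurements on the window. For Task 3, none of them is efficient on a set of phases for which Algorithm 1 fails.

(3) *Symmetric noise is harmless.* A local channel whose Kraus operators commute with the symmetry is a symmetric gate on the system and an uncharged ancilla. The invariant does not involve that ancilla. By Lemma 1, finitely many layers of such noise, of any strength, leave it unchanged.

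## 7 Conclusion

The form $I_\rho$ completely determines which symmetric gapped phases can be recognized locally and efficiently.

Two limits of the result should be kept in mind. First, Theorem 1 concerns windows of size $O(\xi)$. Larger windows can help: in one dimension, the twist operator detects the Haldane phase on a much longer interval [12]. Whether windows of size $\mathrm{poly}(\xi)$ reveal anything further in two dimensions remains open. Second, as in [4, 5], the hard states have parent Hamiltonians of range $O(\xi)$. We prove no lower bound for Hamiltonians of fixed range.

## Appendix A. Comparison to related works

The closest work is that of Schuster, Kufel, Yao and Huang [5].

| | Ref. [5] | This paper |
|---|---|---|
| Symmetry | Finite | Any compact Lie group |
| Result | Hardness | Necessary and sufficient criterion |
| Lower bound | Exponential | Superpolynomial; exponential in Theorem 2 |
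| Access | Whole system | Window $O(\xi)$; exponentially large in Theorem 2 |

Liu, Preskill and Huang [13] find phase diagrams from a known Hamiltonian family. Here the test Hamiltonian is unknown.

Pairing a conserved chain with cuts, as in (3), follows Kitaev [7]. For free fermions, Wick's theorem reduces $\mathcal M$ to his real-space Chern number. As we recall it, Haldane and Arovas [8] related the quantized spin response of chiral magnets to three-spin correlations, so we claim no priority for that relation in the $SU(2)$ case. Other formulas for the Hall conductance use the Hamiltonian [6] or the modular Hamiltonian [9]. The principal new statement here is completeness, Theorem 1.

Its proof borrows characteristic functions from asymmetry theory [14], random phases on distinct labels from pseudorandom states [4, 15], and moment matching under noise from statistics [19]. Lemma 5 is a lattice analogue of the cohomological classification of Wess–Zumino terms [16].

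## Appendix B. Charge cumulants

We use the following published facts about a gapped state with Hamiltonian $\sum_vH_v$. Clustering (1) holds [17]. By [6, Secs. 2.2–2.3], there is a rapidly decaying real function $w$ for which the operators
$$K_{vu}(X)=\int w(t)\,e^{itH}\big(i[H_u,Q_v(X)]-i[H_v,Q_u(X)]\big)e^{-itH}\,dt$$
have these properties:

- They are self-adjoint and antisymmetric in $v,u$, and have mean zero.
- They are uniformly *almost local*. Their norms decay superpolynomially in $|u-v|$, and their tails decay superpolynomially away from $u,v$.
- For every observable $B$, and for either order of the arguments,
$$\mathrm{Cov}(B,Q_v(X))=\sum_u\mathrm{Cov}(B,K_{vu}(X)).\tag{5}$$

By its definition, $K_{vu}(X)$ transforms under $G$ as $Q_v(X)$ does. Put
$$K_i(X)=\tfrac12\sum_{v,u}\big(h_i(v)-h_i(u)\big)K_{vu}(X).$$
By [6, Eq. (11)], formula (4) is the absolutely convergent sum $\sigma(X,Y)=-i\rho([K_1(X),K_2(Y)])$.

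Summing (5) over $v$ and using antisymmetry proves (2), even for almost local $B$. Hence gapped states are neutral.

Cumulants of neutral states obey four rules. For gapped states the arguments may be almost local.

**(R1)** $\kappa(\dots,A,B,\dots)-\kappa(\dots,B,A,\dots)=\kappa(\dots,[A,B],\dots)$. This follows by exchanging two factors in the generating function.

**(R2)** Suppose a cumulant has at least two arguments, and $Q_v$ is the first or the last. Then its sum over $v$ is zero. For gapped states, $Q_v$ may also be replaced by $\sum_uK_{vu}$. Both statements follow from (2), (5) and the identity $\rho(PQ_v)/\rho(P)=\rho(Q_v)+\mathrm{Cov}(P,Q_v)/\rho(P)$.

**(R3)** $\sum_j\kappa(A_1,\dots,[Q(X),A_j],\dots,A_k)=0$, where $Q=\sum_vQ_v$. This expresses $G$-invariance.

**(R4)** A cumulant of $k$ uniformly almost local operators decays superpolynomially in the diameter $d$ of their positions. Indeed, the positions split into two groups at distance at least $d/(k-1)$. By (1), all moments factorize across this split up to a superpolynomially small error, and exact factorization makes the cumulant vanish.

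Let $\mathrm{Alt}$ denote the signed average over permutations of the Lie algebra arguments.

**Lemma 2.** *Let $\rho$ be neutral, or a $G$-invariant vector on finitely many sites. For $q\ge1$, put*
$$c(v_0,\dots,v_q)=\mathrm{Alt}\,\kappa\big(Q_{v_0}(X_0),\dots,Q_{v_q}(X_q)\big)$$
*for distinct sites, and $c=0$ otherwise. Then $c$ is antisymmetric in the sites, and its sum over any one site is zero. For gapped $\rho$, the same holds for $q\ge0$ if the cumulant has an additional last argument that is almost local and commutes with all total charges.*

*Proof.* Charges on distinct sites commute, so (R1) gives antisymmetry. Fix distinct $v_1,\dots,v_q$. By (R2), the unrestricted sum of the cumulant over $v_0$ is zero. By (R1), the antisymmetrized term with $v_0=v_j$ equals
$$\tfrac12\,\mathrm{Alt}\,\kappa\big(Q_{v_1}(X_1),\dots,[Q(X_0),Q_{v_j}(X_j)],\dots\big).$$
These terms sum to zero over $j$ by (R3). The remaining terms are $\sum_{v_0}c$. ∎

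## Appendix C. Proof of theorems

### C.1 Proof of Lemma 1

We have $I_\rho=\sum\Delta\,c$. Moving $z$ by one step changes one row of $\Delta$ by $\pm\sum_w\delta_w$, with $w$ running over a hyperplane. A term of the resulting sum is nonzero only if the tuple contains $w$ and straddles the other cuts. The sum therefore converges absolutely, and we may fix $w$.

Expand the determinant along its row of ones. Each minor is independent of one site, and vanishes unless one of the other sites is $w$. Summing over the omitted site gives zero by Lemma 2. Thus $I_\rho$ is independent of $z$.

A circuit of range $\xi$ spreads a charge by at most $\xi$. In any such dressing, (1) therefore bounds the cumulant of a tuple of diameter $d$ by $C\xi^{2D}e^{-c(d/D-2\xi)}$. At most $(2d+1)^{D(D+1)}$ tuples of diameter $d$ have $\Delta\ne0$. Those not contained in $\Lambda_R$ have $d\ge R$. Summing over $d\ge R\ge4D\xi$ gives the truncation bound.

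Now keep only the gates within distance $L$ of the origin, and call the resulting dressing $\rho_L$. It is neutral: the ancillas start in charge eigenstates, and the finite circuit commutes with the charge of every large region. Hence $I_{\rho_L}$ is independent of $z$. Sending $z\to\infty$ and using the truncation bound gives $I_{\rho_L}=I_\rho$. Sending $L\to\infty$ at fixed $z$ gives $I_{\tilde\rho}=I_\rho$. ∎

### C.2 Proof of Theorem 1

**Ancillas and blocks.** The mean charges $\rho(Q_v(\cdot))$ and $\rho'(Q_v(\cdot))$ form a bounded set of $G$-invariant linear forms on $\mathfrak g$.

The charges of one-dimensional representations span all invariant linear forms. To see this, note that a $G$-invariant $X\in\mathfrak g$ acts as a scalar in each irreducible representation. If it acts trivially in all their determinants, it is zero.

Choose finitely many one-dimensional representations whose charges have a convex hull containing the negatives of all the mean charges. Let $W_0$ be their direct sum with $\Phi\oplus\bar\Phi\oplus\mathbb C^2$, where $\Phi$ is faithful and $G$ acts trivially on $\mathbb C^2$. Every irreducible representation occurs in a tensor power of $W_0$. Set $W=W_0^{\otimes4}$, which gives four ancillas per site.

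Tile the lattice by blocks $\ell b+[0,\ell)^D$, where $b\in\mathbb Z^D$ and $\ell=\lfloor\xi/(2^{D+1}+10)\rfloor$. Let $\mathbb B=\{-m,\dots,m\}^D$, with interior $V=\{-m+1,\dots,m-1\}^D$. Choose $m$, depending only on $\lambda$ and $D$, so that the blocks of $V$ cover $\Lambda_{\lambda\xi}$.

Write $U_b$ and $Q_b$ for the group action and the charge of a block. The characteristic function of a state $\tau$ is
$$\chi_\tau(g)=\tau\Big(\bigotimes_{b\in\mathbb B}U_b(g_b)\Big).$$
It is multiplicative under stacking of states. We restrict it to $G^V$ by setting $g_b=1$ outside $V$.

**Step 1: only the characteristic function is visible.** Reserve the trivial subspaces $\mathbb C^2$ of the fourth ancillas as a label register, of dimension $N_0=2^{\ell^D}$ per block.

**Lemma 3.** *There is a random symmetric circuit with three layers of gates of diameter at most $2\ell$ with the following property. For any states $\tau,\tau'$ of the non-label registers, the averaged $t$-copy outputs on $V$ differ in trace norm by at most*
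$$t\,\ell^{c_0}\sup_{G^V}|\chi_\tau-\chi_{\tau'}|+4t\sqrt{|V|/N_0}.$$
*For $\ell\ge2$, the exponent $c_0$ depends only on $|V|,D,U,W$.*

*Proof.* Prepare each label $y_b$ in uniform superposition. For $b\in V$, apply a unitary $u_{b,y_b}$ to the rest of the block, controlled on the label. The $u_{b,y}$ are independent and Haar random among the unitaries commuting with $U_b$. Then apply phases $e^{i\theta_b(y_b,y_{b+e_1})}$ for $b\in V$, with all values of all $\theta_b$ independent and uniform.

Condition on the $t$ copies having distinct labels within each block of $V\cup(V+e_1)$. This event fails with probability at most $|V|t^2/N_0$. Conditioning changes each state by at most $2t\sqrt{|V|/N_0}$.

Consider a matrix element between label arrays $y,y'$. The partial trace forces $y_b=y'_b$ outside $V$. Averaging over $\theta_b$ forces the multiset of pairs $(y_b^j,y_{b+e_1}^j)$, $1\le j\le t$, to equal that of $y'$. If $y_{b+e_1}=y'_{b+e_1}$, distinctness then gives $y_b=y'_b$. Induction along each row shows that $y=y'$.

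The unitaries acting on different copies are now independent. The output is therefore a fixed label state tensored with $\mathcal T(\tau_V)^{\otimes t}$, where $\mathcal T$ is the blockwise symmetric twirl. By Schur's lemma,
$$\mathcal T(\tau_V)=\bigoplus_\pi\tau_\pi\otimes\frac{1}{m_\pi},\qquad\chi_\tau(g)=\sum_\pi\mathrm{tr}\big(\tau_\pi\pi(g)\big).$$
Here $\pi$ runs over the irreducible representations of $G^V$ that occur, with dimensions $d_\pi$ and multiplicities $m_\pi$. Cauchy–Schwarz and Schur orthogonality give
$$\sum_\pi\|\tau_\pi-\tau'_\pi\|_1\le\Big(\sum_\pi d_\pi^2\Big)^{1/2}\|\chi_\tau-\chi_{\tau'}\|_{L^2(G^V)} .$$
The number $\sum d_\pi^2$ is the dimension of the span of the matrix coefficients. These are polynomials of degree $O(\ell^D)$ in the boundedly many entries of $U(g_b)$ and $W(g_b)$. That dimension is polynomial in $\ell$. ∎

**Step 2: cumulants that local singlets can supply.** Fix $r\ge D+1$. A *jet* is a Taylor polynomial of degree at most $r$ in the coordinates $g_b=e^{X_b}$. Let $F_\tau$ be the jet of $\log\chi_\tau$. Its degree-$k$ part is
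$$\frac{(-i)^k}{k!}\,\kappa(Q_X,\dots,Q_X),\qquad Q_X=\sum_{b\in\mathbb B}Q_b(X_b).$$
Call a jet *admissible* if it has no constant term, is invariant under the simultaneous adjoint action of $G$, and has degree-$k$ part equal to $i^k$ times a real polynomial. If $\tau$ is $G$-invariant, $F_\tau$ is admissible.

A *cell* $S$ is the set of $2^D$ vertices of a unit cube of $\mathbb B$. Let $\mathcal G_S$ be the real vector space of jets of smooth functions $L$ on $G^S$ such that
$$L(1)=0,\qquad L\big((hg_bh')_b\big)=L(g)\ \ (h,h'\in G),\qquad L(g^{-1})=\overline{L(g)}.$$
These jets are admissible.

**Lemma 4.** *There are $a\in\mathbb N$, $L_0\in\mathcal G_S$ and $\eta>0$ such that every $L\in\mathcal G_S$ with $\|L-L_0\|\le\eta$ equals $F_\tau$ for a $G$-invariant unit vector $\tau\in\bigotimes_{b\in S}W_0^{\otimes a}$.*

*Proof.* Consider density matrices supported on the invariant vectors of $\bigotimes_bW_0^{\otimes a}$, for any $a$. The jets of their characteristic functions form a convex subset $\mathcal C$ of $1+\mathcal G_S$.

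Matrix coefficients $\mathrm{tr}\big(A\bigotimes_bW_0(g_b)^{\otimes a}\big)$ are dense in $C^r(G^S)$. By finite dimensionality, they realize every jet. Average a smooth approximation over the two diagonal actions and the conjugation symmetry. This replaces $A$ by a Hermitian matrix supported on invariant vectors. The averaging is continuous in $C^r$, so the averaged functions realize every jet in $\mathbb R\oplus\mathcal G_S$.

Splitting $A$ into positive and negative parts shows that $\mathcal C$ spans this space. Thus $\mathcal C$ contains a full-dimensional simplex of $1+\mathcal G_S$, and its finitely many vertices can use a common $a$. Purify with trivial representations, increasing $a$ if necessary. Finally, the truncated logarithm is a homeomorphism from $1+\mathcal G_S$ onto $\mathcal G_S$. ∎

**Step 3: the only obstruction.** A monomial is *local* if all its blocks lie in one cell. Let $\mathcal E$ be the span of the constants and of the local monomials whose blocks all lie in one facet $\{b^i=m\}$ or $\{b^i=-m\}$ of $\mathbb B$.

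Let $\mathsf L_Y$ differentiate along $g_b\mapsto e^{sY}g_b$, and let $\partial_Y$ differentiate along $X_b\mapsto X_b+sY$, in both cases for all $b\in\mathbb B$ at once. The difference $\mathsf L_Y-\partial_Y$ does not lower degree. Both operators preserve $\mathcal E$. Define the alternating form
$$\mathsf I(F)(Y_0,\dots,Y_D)=\sum_{b_0,\dots,b_D\in\mathbb B}\Delta(b_0,\dots,b_D)\,\partial_{b_0,Y_0}\cdots\partial_{b_D,Y_D}F(0),$$
where $\partial_{b,Y}$ acts on $X_b$ alone. Then $\mathsf I(F_\tau)$ is $(-i)^{D+1}$ times the sum (3) restricted to the blocks of $\mathbb B$.

The form $\mathsf I$ vanishes in three cases:

- On $\mathcal E$, because a facet does not straddle the cut parallel to it.
- On polynomials killed by every $\partial_Y$, by expanding $\Delta$ along its row of ones.
- On $\mathcal G_S$, by the same expansion together with Lemmas 2 and 4.

**Lemma 5.** *Let $P$ be a combination of local monomials of degree $k\ge1$. Suppose that $\partial_YP\in\mathcal E$ for all $Y$ and that $\mathsf I(P)=0$. Then $P\in\sum_SP_S+\mathcal E$, where each $P_S$ is homogeneous of degree $k$, depends only on the cell $S$, and satisfies $\partial_YP_S=0$.*

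*Proof.* Regard $\mathbb B$ as a cubical complex. An element of $C^{p,q}$ assigns to each $p$-face a homogeneous polynomial of degree $k-q$ in the variables at its vertices, with values in $\Lambda^q\mathfrak g^*\otimes\mathbb C$. Let $\delta$ be the cubical coboundary. For a basis $Y_a$ of $\mathfrak g$ with dual basis $Y^a$, let $s=\sum_aY^a\wedge\partial_{Y_a}$. The two differentials commute.

On a face with vertex $b_0$, use the coordinates $X_{b_0}$ and $X_b-X_{b_0}$. Then $s$ is the de Rham differential in $X_{b_0}$. By the polynomial Poincaré lemma, it is exact for $q\ge1$.

The $\delta$-complex splits over monomials. The constant monomial gives the cochain complex of the box, whose only cohomology consists of the constants at $p=0$.

A nonconstant monomial gives the complex of faces containing its smallest supporting face $T$. This complex is a tensor product with one factor per direction:

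- $\mathbb C$ in degree one, if $T$ extends in that direction;
- $\mathbb C\to\mathbb C^2$, $1\mapsto(1,-1)$, if $T$ sits at an interior coordinate;
- an isomorphism $\mathbb C\to\mathbb C$, if $T$ sits at $\pm m$.

It is therefore exact for $p<D$. Altogether, a $D$-cochain is a coboundary exactly when its sum over all cells has coefficients in $\mathcal E$.

Write $P$ as the sum of a cochain $L^D\in C^{D,0}$. By hypothesis, $sL^D=\delta L^{D-1}$ for some $L^{D-1}$. Then $\delta sL^{D-1}=s^2L^D=0$. Continuing, we obtain $L^p\in C^{p,D-p}$ with
$$sL^p=\delta L^{p-1}\qquad(1\le p\le D).$$
Finally, $sL^0$ is $\delta$-closed, so it is a constant $\omega\in\Lambda^{D+1}\mathfrak g^*\otimes\mathbb C$.

Suppose $\omega=0$. Then $L^0=sM^0$ for some $M^0$. Replacing $L^1$ by $L^1-\delta M^0$ makes it $s$-closed and leaves $\delta L^1$ unchanged. Repeating this makes $L^D$ $s$-closed, while changing its sum only by an element of $\mathcal E$. This is the required decomposition. For degree reasons, $\omega=0$ unless $k=D+1$.

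Let $k=D+1$. Let $\mathcal Z$ be the space of combinations $P$ of local degree-$k$ monomials with all $\partial_YP\in\mathcal E$. Making the choices above linearly gives a linear map $\omega:\mathcal Z\to\Lambda^{D+1}\mathfrak g^*\otimes\mathbb C$. The decomposition just proved shows that $\ker\omega\subseteq\ker\mathsf I$. If $\mathsf I$ maps $\mathcal Z$ onto the same target, counting dimensions gives equality of the kernels and finishes the proof.

To prove surjectivity, take the standard triangulation with $D!$ simplices per cell, all positively oriented. For an alternating form $\alpha$, put
$$P=\sum_{(b_0,\dots,b_D)}\alpha(X_{b_0},\dots,X_{b_D}),$$
where the sum runs over the simplices. In $\partial_YP$ the contributions of interior faces cancel, so $P\in\mathcal Z$. Only the simplices in the cell $\{-1,0\}^D$ have $\Delta\neq0$, and each has $\Delta=1$. Hence $\mathsf I(P)=D!\,(D+1)!\,\alpha$. ∎

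**Lemma 6.** *Let $F$ be an admissible jet made of local monomials. Suppose that $\mathsf I(F)=0$ and that the part of $\mathsf L_YF$ of degree below $r$ lies in $\mathcal E$ for all $Y$. Then $F\in\sum_S\mathcal G_S+\mathcal E$.*

*Proof.* The lowest nonzero homogeneous part $F_k$ satisfies the hypotheses of Lemma 5. Average its decomposition over $G$ and keep $i^k$ times the appropriate real part. All terms are then admissible.

Fix $b_0\in S$, and consider
$$g\mapsto P_S\big((\log g_{b_0}^{-1}g_b)_{b\in S}\big),$$
multiplied by a smooth bi-invariant, inversion-invariant cutoff equal to one near the diagonal. This function is bi-invariant because $P_S$ is $G$-invariant. Under inversion, its arguments are transformed by $-\mathrm{Ad}(g_{b_0})$, so its value is conjugated. Its jet therefore lies in $\mathcal G_S$. The lowest term of that jet is $P_S((X_b-X_{b_0})_b)=P_S(X)$.

Subtract these jets and the $\mathcal E$ term from $F$. The hypotheses still hold, and the lowest degree has increased. After at most $r$ steps nothing remains. ∎

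**Step 4: singlets that hide high orders.** Let $d(g,h)=\|\Phi(g)-\Phi(h)\|_{\rm HS}$, a bi-invariant metric on $G$. Put $q=\dim G+1$.

**Lemma 7.** *For each $n\ge1$, there is a $G$-invariant unit vector in $W_0^{\otimes qn}\otimes W_0^{\otimes qn}$ whose characteristic function satisfies $|\chi(g,h)|\le C/(n\,d(g,h))$.*

*Proof.* Define $\vartheta(x)\in[0,\pi]$ by $\cos\vartheta=\mathrm{Re}\,\mathrm{tr}\,\Phi(x)/\dim\Phi$. Then $\vartheta(x)$ is comparable to $d(x,1)$. Let $f$ be the $L^2(G)$-normalization of
$$\big(\sin(n\vartheta/2)/\sin(\vartheta/2)\big)^{2q}.$$
This expression is at most $C\min(n,1/\vartheta)^{2q}$, and it is at least $cn^{2q}$ when $\vartheta\le1/n$. Small balls of radius $u$ have volume comparable to $u^{\dim G}$. Since $4q>\dim G+2$, we get
$$\int f(x)^2\,d(x,1)^2\,dx\le Cn^{-2}.$$
Using $d(y,1)\le d(x,1)+d(yx,1)$ and Cauchy–Schwarz gives
$$d(y,1)\int f(x)f(yx)\,dx\le C/n .$$

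Let $G\times G$ act on $L^2(G)$ by $f(x)\mapsto f(g^{-1}xh)$. Since $f$ is a class function, it is invariant under the diagonal subgroup. Its characteristic function is the last integral at $y=hg^{-1}$.

Also, $f$ is a polynomial of degree at most $qn$ in $\cos\vartheta$. By the Peter–Weyl theorem, it lies in $\bigoplus\pi\otimes\bar\pi$, summed over the irreducible representations occurring in $(\Phi\oplus\bar\Phi\oplus\mathbb C)^{\otimes qn}$. This space embeds equivariantly in $W_0^{\otimes qn}\otimes W_0^{\otimes qn}$. ∎

**Step 5: assembly.** Put $\mu=\ell^{D-1/2}$. Constants below may depend on $m$ and $r$, but not on $\ell$. The symbol $O(\ell^{-\infty})$ denotes superpolynomial decay.

*Mean charges.* Choose the first ancillas independently among the one-dimensional subrepresentations, with expected charge $-\rho(Q_v)$. A variance estimate shows that some choice leaves mean charge $O(\ell^{D/2})$ in every block. Fix that choice and call the result $\rho^{(1)}$. Define $\rho'^{(1)}$ in the same way.

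Block cumulants of order at least two are $O(\ell^{D-1})$. If the blocks are not all equal, this follows from (R4), since each tuple of sites crosses a block boundary. If they are equal, first use (R2) to replace one block charge by minus the charge of its complement. Thus all block cumulants of fixed order are $O(\mu)$.

*Matching.* The admissible jet $F=F_{\rho^{(1)}}-F_{\rho'^{(1)}}$ satisfies each remaining hypothesis of Lemma 6 up to $O(\ell^{-\infty})$:

- Nonlocal monomials involve blocks at distance at least $\ell$, so (R4) applies.
- $\mathsf I(F)=O(\ell^{-\infty})$, because $I_\rho=I_{\rho'}$.
- For $j\ge1$, the degree-$j$ part of $\mathsf L_Y\log\chi$ is a multiple of $\kappa\big(\sum_{b\in\mathbb B}Q_b(Y),Q_X,\dots,Q_X\big)$. By (R2), the first argument may be replaced by minus the charge outside $\mathbb B$. If a monomial is not contained in one facet, every outside site is at distance at least $\ell$ from one of its blocks. So (R4) applies again.

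These hypotheses are linear equations on a finite-dimensional space that does not depend on $\ell$. Hence $F$ is within $O(\ell^{-\infty})$ of an exact solution. Lemma 6, with a fixed linear choice of decomposition, gives $L_S\in\mathcal G_S$ such that
$$\|L_S\|=O(\mu),\qquad F-\sum_SL_S\in\mathcal E+O(\ell^{-\infty}).$$

Choose a positive integer $M=O(\mu)$ with $\|L_S\|\le\eta M$ for all $S$. On each cell, use Lemma 4 to stack $\rho^{(1)}$ with $M$ invariant vectors of jet $L_0$, and $\rho'^{(1)}$ with $M$ invariant vectors of jet $L_0+L_S/M$. This needs $O(\mu)=o(\ell^D)$ of the second ancillas in each block. Any invariant unit vector is obtained from any other by a symmetric unitary acting within their span. So $2^D$ layers of cell gates suffice.

Call the two resulting characteristic functions $\chi$ and $\chi'$. The nonconstant monomials of $\mathcal E$ vanish on $G^V$. There, the jets of $\log\chi$ and $\log\chi'$ agree up to $O(\ell^{-\infty})$. Their coefficients are polynomially bounded, so the jets of $\chi$ and $\chi'$ also agree up to $O(\ell^{-\infty})$.

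All block cumulants of fixed order are still $O(\mu)$. The Taylor remainder of $\langle e^{-iQ_X}\rangle$ is thus at most $\langle Q_X^{2r+2}\rangle^{1/2}\le C(\mu|X|)^{r+1}$. With $|g|=\max_bd(g_b,1)$, we obtain
$$|\chi(g)-\chi'(g)|\le C(\mu|g|)^{r+1}+O(\ell^{-\infty})\qquad(g\in G^V).\tag{6}$$
Outside a fixed neighbourhood of the identity, (6) holds simply because $|\chi|,|\chi'|\le1$.

*Smoothing.* Put $n=\lceil\ell^{D-1/4}\rceil$. In both states, place $r+1$ vectors from Lemma 7 on each bond $(b,b+e_1)$ with $b\in V$. This takes two layers and $o(\ell^D)$ of the third ancillas in each block.

Since $g_b=1$ outside $V$, some bond has $d(g_b,g_{b+e_1})\ge|g|/(2m)$. Both characteristic functions are therefore multiplied by a common factor of modulus at most $\min\{1,C(n|g|)^{-r-1}\}$. By (6), they now differ uniformly on $G^V$ by
$$C(\mu/n)^{r+1}+O(\ell^{-\infty})=O(\ell^{-(r+1)/4}).$$

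*Scrambling.* Apply Lemma 3. The $t$-copy distance is at most
$$Ct\,\ell^{\,c_0-(r+1)/4}+Ct\,2^{-\ell^D/2}.$$
The exponent $c_0$ does not depend on $r$. Choose $r$ with $(r+1)/4>c_0+2p$. For large $\xi$ and $t\le\xi^p$, the distance is then at most $\xi^{-p}$. The whole circuit has $2^D+5$ layers of gates of diameter at most $2\ell$, so its range is at most $\xi$. ∎

### C.3 Proof of Theorem 2

The operators $U_v(g)$ are diagonal in the chosen basis, and $\rho$ and $\bar\rho$ have the same diagonal. Hence $\chi_\rho=\chi_{\bar\rho}$ on every set of blocks. Apply Lemma 3 with $W=\mathbb C^2$ trivial, $\ell=\lfloor\xi/6\rfloor$, and $V$ covering $\Lambda_R$. Its first term vanishes. The second is at most $4t(2R+1)^{D/2}2^{-\ell^D/2}$, which gives the claim for small enough $c$. ∎

### C.4 Proof of Theorem 3

Suppose two invariants coincide. An algorithm for Task 3 would distinguish the two ensembles of Theorem 1 with constant advantage. It therefore cannot use both $R=O(\xi)$ and polynomially many copies.

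Suppose instead that the invariants are separated by $\epsilon$. By Lemma 1, some $R=O(\xi+\log(1/\epsilon))$ makes the truncation error at most $\epsilon/6$. The truncated sum is a polynomial of bounded degree, with $\mathrm{poly}(R)$ terms, in the bounded expectations estimated in step 2. Estimating each to accuracy $\epsilon/\mathrm{poly}(R)$ adds an error of at most $\epsilon/6$. Hoeffding's inequality and a union bound give the stated number of copies. The total error is below $\epsilon/2$, so the nearest invariant is the correct one. ∎

### C.5 Proof of Theorem 4

All sums below converge absolutely by (R4), because their weights force the tuple to straddle every cut.

*Central arguments.* Let $X_D$ be central. In (3), antisymmetrize in $X_0,\dots,X_{D-1}$, and use (R2) to replace $Q_{v_D}(X_D)$ by $\sum_uK_{v_Du}(X_D)$. By antisymmetry of $K$, the last column of $\Delta$ may be replaced by $\tfrac12\big(0,\,h(v_D)-h(u)\big)^T$.

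Fix $v_D$ and $u$, and expand along the first row. Each term is independent of one of $v_0,\dots,v_{D-1}$. The operator $K_{v_Du}(X_D)$ commutes with all total charges. Lemma 2 therefore shows that the sum is zero.

So $I_\rho$ is determined by an invariant alternating form on the semisimple algebra $[\mathfrak g,\mathfrak g]$. A semisimple Lie algebra has no nonzero invariant alternating forms of degree two or four [18]. This proves the claim for $D=1$ and $D=3$.

*Two dimensions.* Antisymmetry of $c$ gives
$$I_\rho(X,Y,Z)=-2\sum_{u,v,w}\big(h_1(u)-h_1(v)\big)\big(h_2(w)-h_2(v)\big)\,c(u,v,w).$$
Here $c$ may be replaced by $\mathrm{Re}\,\mathrm{Alt}\,\kappa(Q_u(X),Q_v(Y),Q_w(Z))$. The only coincidence with nonzero weight is $u=w\ne v$, and by (R1) the antisymmetrized cumulant is then purely imaginary.

Use (R2) to replace the first and last charges by sums of $K$'s. Antisymmetry of $K$ removes the dependence of the weights on $v$, giving
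$$I_\rho(X,Y,Z)=-2\,\mathrm{Re}\,\mathrm{Alt}\sum_v\kappa\big(K_1(X),Q_v(Y),K_2(Z)\big).$$
Move $Q_v(Y)$ to the last position by (R1). The reordered term sums to zero by (R2). The commutator term is
$$\kappa\big(K_1(X),[Q(Y),K_2(Z)]\big)=i\rho\big(K_1(X)K_2([Y,Z])\big).$$
For self-adjoint $A,B$, we have $\mathrm{Re}\,\big(i\rho(AB)\big)=\tfrac i2\rho([A,B])$. Hence $I_\rho(X,Y,Z)=\mathrm{Alt}\,\sigma(X,[Y,Z])$. Since $\sigma$ is an invariant bilinear form, $\sigma(X,[Y,Z])$ is already alternating. ∎
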